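# A Delay Embedding Perspective on Sinc Activations: Band-Limited Reconstructions of Chaos Have Full Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Neural Representations (INRs) with sinc activations have been used to resample chaotic time series before delay embedding. We ask whether the resampled signal still carries the attractor. For exponentially mixing hyperbolic flows, including the classical Lorenz system, it does not. For every nonzero integrable band-limited reconstruction kernel, every nonconstant Lipschitz observable, every delay and every embedding dimension $m$, the reconstructed attractor has positive volume in $\mathbb R^m$, and the delay map is not injective. For the least-squares sinc reconstruction, at all bandwidths outside a discrete set, the delay vectors have a $C^\infty$ density in every dimension. We also determine exactly which moduli of continuity a band-limited function of the state can have.

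## 1. Introduction

An INR stores a signal in the weights of a network whose input is a coordinate, such as time. Saratchandran et al. (2024) analysed INR activations as generators of shift-invariant spaces and singled out sinc, whose translates form a Riesz basis and a partition of unity. They then applied it to dynamics. A sinc-INR is fitted to one measured variable, its output is arranged in delay vectors, and Takens' theorem is invoked to identify the result with the attractor. They also pass INR outputs to the SINDy algorithm (Brunton et al., 2016) to recover governing equations.

Takens' theorem, however, concerns smooth functions of the state. A band-limited reconstruction is a different function of the state, and a small $L^2$ error says nothing about its smoothness. This raises a question: *is the delay reconstruction of a band-limited surrogate a copy of the original attractor, at least when the bandwidth and the embedding dimension are large?*

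We show that the answer is no, even without noise. A band-limited kernel cannot decay exponentially, so each reconstructed value depends appreciably on distant parts of the orbit. In a chaotic flow these parts can be varied almost independently. We prove that the variations fill a set of positive volume in every delay space. No observable is exceptional, and no band-limited taper of the sinc kernel removes the effect. Consequently the surrogate is not the output of any finite-dimensional Lipschitz differential equation with bounded state.

## 2. Related Work

**INRs.** Sinusoidal and Gaussian activations were proposed by Sitzmann et al. (2020) and Ramasinghe & Lucey (2022). Saratchandran et al. (2024) compared them with sinc through the approximation operators of sampling theory (Unser, 2000). We study the same operators, but ask what they do to the geometry of an attractor.

**Filtered delay embeddings.** Generic observables give delay embeddings (Takens, 1981; Sauer et al., 1991), and fewer delays suffice for almost sure injectivity (Barański et al., 2020). Generic finite non-recursive filters preserve embeddings (Sauer et al., 1991; Broomhead et al., 1992). Badii et al. (1988) predicted from the Kaplan–Yorke formula that slowly decaying recursive filters raise the dimension, and this heuristic suggests our conclusion. Mitschke (1990) proposed acausal filters as a remedy, but Pecora & Carroll (1996) found that they too can raise the dimension.

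**Rigorous results on dimension increase.** The closest theorems are those of Kaplan et al. (1984), Tsujii (2001) and Gröger & Hunt (2013). They treat exponentially contracting responses, of fixed dimension, to particular hyperbolic or expanding maps. We know of no earlier theorem for band-limited kernels, or one giving positive volume for all observables in all dimensions. Dynamical systems can be embedded continuously in spaces of band-limited signals (Gutman & Tsukamoto, 2020), but such embeddings use the whole signal.

**Techniques.** Proving absolute continuity by summing gains over scales is an idea from the theory of self-similar measures (Varjú, 2019; Kittle, 2024). Decoupling characteristic functions across gaps is Bernstein's block method, in a form close to that of Gouëzel (2010).

## 3. A delay embedding perspective on INRs

### 3.1 Implicit Neural Representations as filters

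Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. A function is *band-limited* if its distributional Fourier transform has compact support. Given a step $\Delta$, an activation $F$ and an analysis function $\widetilde F$, Saratchandran et al. (2024) build two-layer INRs by truncating the series

$$A y(t)=\sum_{k\in\mathbb Z}\Big(\int y(t')\,\widetilde F\Big(\frac{t'}{\Delta}-k\Big)\frac{dt'}{\Delta}\Big)F\Big(\frac t\Delta-k\Big).\tag{1}$$

Take $F=\operatorname{sinc}$, and let $\widetilde F$ have spectrum in $[-\pi,\pi]$, so that there is no aliasing. By the sampling theorem, $Ay=K*y$ with $K(t)=\widetilde F(-t/\Delta)/\Delta$. Every integrable band-limited kernel arises in this way. The least-squares choice $\widetilde F=\operatorname{sinc}$ gives the non-integrable kernel

$$K_\Omega(t)=\frac{\sin\Omega t}{\pi t},\qquad \Omega=\pi/\Delta .$$

Let $\varphi_t$ be the flow of a $C^1$ vector field on $\mathbb R^d$, and let $\mu$ be an invariant probability measure with compact support $X$. An observable $g:X\to\mathbb R$ gives the signal $y_x(t)=g(\varphi_tx)$. For a real kernel $K$, a delay $\tau>0$ and $m\ge1$, the surrogate and its delay map are

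$$u_x=K*y_x,\qquad \Phi_m(x)=\big(u_x(0),u_x(\tau),\dots,u_x((m-1)\tau)\big).$$

### 3.2 Chaotic signals

We use the usual description of a hyperbolic flow by itineraries. Let $\Sigma$ be the space of two-sided sequences over a finite or countable alphabet, with shift $\mathsf T$ and an invariant probability measure $P$. Write $a^+=(a_0,a_1,\dots)$. Let $r(a)\ge r_0>0$ depend only on $a^+$, and let $\pi:\Sigma\to X$ satisfy $\pi(\mathsf Ta)=\varphi_{r(a)}\pi(a)$.

The suspension $\{(a,s):0\le s<r(a)\}$ carries a flow, also written $\varphi_t$, and the normalised measure $P\times\mathrm{Leb}$. We require that $(a,s)\mapsto\varphi_s\pi(a)$ send this measure to $\mu$.

**Definition 3.1.** The system $(\varphi,\mu)$ is an *exponentially mixing hyperbolic flow* if it has such a description in which, for some $C,c>0$, some $\rho\in(0,1)$ and all $n\ge0$, the following hold.

- **(H1)** If $a_i=a_i'$ for $|i|\le n$, then $|r(a)-r(a')|\le C\rho^n$, and $|\varphi_t\pi(a)-\varphi_t\pi(a')|\le C\rho^n$ for $0\le t\le r(a)$.
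- **(H2)** The probabilities $P(a_{-1}=\alpha\mid a^+)$ are positive, and their logarithms vary by at most $C\rho^n$ when $a_0,\dots,a_{n-1}$ are fixed. Also $\int e^{cr}dP<\infty$.
- **(H3)** Functions $v,v'$ of $(a^+,s)$ satisfy $|\operatorname{Cov}(v,v'\circ\varphi_t)|\le Ce^{-ct}\|v\|\,\|v'\|_\infty$ for $t\ge0$.

Here $\|v\|$ is the least $\Lambda\ge\sup|v|$ such that, for every $n\ge0$, we have $|v(a,s)-v(a',s')|\le\Lambda(\rho^n+|s-s'|)$ whenever $a_i=a_i'$ for $0\le i\le n$.

**Proposition 3.2.** *The Lorenz system with parameters $(10,28,8/3)$, with its physical measure, is an exponentially mixing hyperbolic flow.*

This is a reformulation of results of Araújo et al. (2015) and Araújo & Melbourne (2016); see app. C. From now on $(\varphi,\mu)$ satisfies defn. 3.1, and $g$ is Lipschitz and nonconstant on $X$.

### 3.3 Band-limited reconstructions of an attractor

First consider any fitting rule, linear or not, that commutes with time shifts. Its output has the form $t\mapsto h(\varphi_tx)$ for some function $h$ on $X$. Call $h$ *band-limited* if all these signals have spectrum in one bounded interval.

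**Theorem 3.3.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There is a nonconstant band-limited $h$ with $|h(x)-h(x')|\le C\omega(|x-x'|)$ if and only if*

$$\int_1^\infty\frac{\log\omega(e^{-t})}{t^2}\,dt>-\infty .\tag{2}$$

*In particular, every Hölder band-limited $h$ is constant.*

The proof is in app. A.2. Thm. 3.3 excludes a diffeomorphic reconstruction, but leaves room for a homeomorphic one. Our main result excludes that as well for the kernels of sec. 3.1.

**Theorem 3.4.** *Let $K\in L^1(\mathbb R)$ be nonzero and band-limited. For every $\tau>0$, every $m\ge1$ and every nonempty relatively open $U\subset X$, the set $\Phi_m(U)$ has positive Lebesgue measure in $\mathbb R^m$.*

**Corollary 3.5.** *Let $K$ be as in thm. 3.4.*

1. *No delay map $\Phi_m$ is injective on a nonempty open subset of $X$.*
2. *For $\mu$-almost every $x$, the surrogate $u_x(t)$, $t\ge0$, is not a locally Lipschitz function of a bounded solution of a locally Lipschitz autonomous differential equation, in any finite dimension. This also holds for $K=K_\Omega$, for every $\Omega>0$.*

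The proofs are in apps. A.3 and A.4. Part 1 also applies after projecting onto the leading singular vectors of a Hankel matrix, since a projection cannot restore injectivity.

Thm. 3.4 concerns the reconstructed set. For sinc itself we can also describe how a typical trajectory is distributed. Subtract the mean of $g$, and let

$$S(\nu)=\int\operatorname{Cov}(g,g\circ\varphi_t)\,e^{-i\nu t}dt$$

be the power spectrum. Correlations decay exponentially (lem. A.1), so $S$ is bounded, real analytic and not identically zero. Its zeros are therefore isolated. Moreover $\int fy_x$ is defined in $L^2(\mu)$ for all $f\in L^2(\mathbb R)$, with

$$\mathbb E\Big|\int fy_x\Big|^2\le\|S\|_\infty\|f\|_2^2.\tag{3}$$

This defines $u_x$ and $\Phi_m$ for $K=K_\Omega$.

**Theorem 3.6.** *Let $K=K_\Omega$ with $S(\Omega)>0$. For every $\tau>0$ and $m\ge1$ there are $C,c>0$ such that*

$$\big|\mathbb E\,e^{i\xi\cdot\Phi_m}\big|\le C\exp\big(-c|\xi|^{1/(32m)}\big),\qquad\xi\in\mathbb R^m .$$

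*Hence the law of $\Phi_m$ under $\mu$ has a bounded $C^\infty$ density.*

The proof is in app. A.5.

**Remark 3.7.** In the setting of thm. 3.6, the correlation dimension in $\mathbb R^m$ equals $m$, so it never saturates. Since graphs are null sets, any Borel rule that predicts the next sample from the previous $m$ is exactly right with probability zero.

## 4. Extensions of the theory

**Finite networks:** The density in thm. 3.6 is the limiting distribution of the delay vectors of finite sinc-INRs fitted to long records. See app. B.

**Other basis functions:** Suppose $|\varphi_tx-\varphi_tx'|\le e^{\Lambda|t|}|x-x'|$ on $X$. If $\int|K(t)|e^{\Lambda|t|}dt<\infty$, then $\Phi_m$ is Lipschitz and cannot increase dimension. This covers (1), read at grid points, when $F$ and $\widetilde F$ are both Gaussian or both compactly supported. For preserving dimension, these choices are therefore better than alias-free sinc reconstruction.

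**What is not covered:** We give no lower bound on the volume in thm. 3.4. When little power lies above the cutoff, the thickening may be far below plotting resolution, so our results are consistent with the figures of Saratchandran et al. (2024). We treat the two-layer networks of their theory; deeper sinc networks need not be band-limited. We do not know whether the law of $\Phi_m$ under $\mu$ is absolutely continuous for every kernel in thm. 3.4.

## 5. Conclusion

A reconstruction can be accurate in $L^2$ and still change the dimension of an attractor. For the Lorenz system and other exponentially mixing hyperbolic flows, band-limited filtering produces a signal that fills positive volume in every delay space. An exact geometric reconstruction requires control of the kernel's decay in time, which the Riesz and partition of unity conditions do not provide.

## A. Proofs of results in section 3.3

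### A.1 Preliminaries

Constants $C,c>0$ may change from line to line. They depend only on the data in the statement being proved. We write $\log^-x=\max(0,-\log x)$ and use three classical facts.

- **(F1)** A nonzero bounded band-limited $f$ satisfies $\int\log^-|f(t)|\,(1+t^2)^{-1}dt<\infty$. Conversely, if $M>0$ is nonincreasing on $[0,\infty)$ and $\int_0^\infty\log^-M(t)\,(1+t^2)^{-1}dt<\infty$, then some nonzero real band-limited $f$ has $|f(t)|\le M(|t|)$ (Koosis, 1988).
- **(F2)** An integrable band-limited function is entire, and all its derivatives are bounded and integrable on $\mathbb R$ (Bernstein's inequality).
- **(F3)** If $f$ is real and smooth, and $|f^{(j)}|\ge\gamma$ on an interval for some $j\ge1$, then $\{|f|\le\beta\}$ has measure at most $C_j(\beta/\gamma)^{1/j}$ in that interval (Carbery et al., 1999).

The orbit of $\pi(a)$ spends time $r(\mathsf T^ia)$ on the letter $a_i$. Write $r_n=\sum_{0\le i<n}r\circ\mathsf T^i$. Summing the geometric errors in (H1), and using that the flow has bounded speed, gives a tracking property.

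**(T)** *Suppose two sequences agree on a run of letters, finite or infinite, and on $n$ further letters at each finite end. Then the durations of corresponding subruns differ by $O(\rho^n)$. The two orbits, aligned at any letter of the run, are $O(\rho^n)$-close throughout the run.*

By (H1) and (H2) with $n=0$, we have $\mathbb E_P[e^{cr}\mid a_1,a_2,\dots]\le C$. Hence $\mathbb E_Pe^{cr_n}\le C^n$. The Markov and Cauchy–Schwarz inequalities then give, in the suspension,

$$\mathbb P(r_n>t)\le C^ne^{-ct}\qquad(n\ge1).\tag{4}$$

Fix a letter $o$, and let $p=r(\dots ooo\dots)$, a period of the corresponding closed orbit. For a word $w$, let $a^w=\dots oo\,w\,oo\dots$, with $w$ starting at index $0$. Put $z_w(t)=\varphi_t\pi(a^w)$ and $Y_w=g\circ z_w$, and let $\ell(w)$ be the time this orbit spends on $w$. A word is *$n$-padded* if it begins and ends with $o^n$.

**Lemma A.1.** *Let $A$ and $B$ be measurable functionals of $y_x|_{(-\infty,0]}$ and $y_x|_{[t,\infty)}$ respectively. Suppose both are bounded by $1$ and $\Lambda$-Lipschitz in the supremum norm, with $\Lambda\ge1$. Then $|\mathbb E AB-\mathbb EA\,\mathbb EB|\le C\Lambda e^{-ct}$.*

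*Proof.* Let $v=\mathbb E[A\mid a^+,s]$, and suppose two futures agree at indices $0,\dots,n$. By (H2), the conditional laws of the past differ by $O(\rho^n)$ in total variation. For a common past, (T) shows that the signals are $O(\rho^n)$-close on the letters of index at most $0$. Signals are uniformly Lipschitz in time, so $\|v\|\le C\Lambda$.

Let $(a',s')$ be the state at time $t/2$. Let $v'(a',s')$ be the value of $B$ when the past of $a'$ is replaced by $\dots ooo$. This replacement leaves the times of future letters unchanged. By (T), $|B-v'\circ\varphi_{t/2}|\le C\Lambda\rho^n$ unless $r_n(a')>t/2$. Take $n$ to be a small multiple of $t$. By (4), the $L^1$ error is at most $C\Lambda e^{-ct}$.

Since $v'\circ\varphi_{t/2}$ depends only on $(a^+,s)$, its covariance with $A$ equals its covariance with $v$. Now apply (H3). ∎

The lemma applies to every Lipschitz observable, so $\mu$ is mixing.

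**Lemma A.2.** *There is $C_0$ such that, for all large $n$ and all $t\ge C_0n$, some $n$-padded word $\mathsf c_n(t)$ has $\ell(\mathsf c_n(t))=t+O(\rho^n)$.*

*Proof.* Let

$$v=\mathbf 1[a_0\dots a_{n-1}=o^n]\,(1-s\rho^{-n})_+,\qquad v'=\mathbf 1[a_0\dots a_{2n-1}=o^{2n},\ s\le\rho^n].$$

Then $\|v\|\le\rho^{-n}$, and both means are at least $e^{-Cn}$ by (H2). If $C_0$ is large, (H3) gives $\mathbb E[v\cdot v'\circ\varphi_{t-np}]>0$. So there are $a$ and $N$ such that $a^+$ begins with $o^n$, $(\mathsf T^Na)^+$ begins with $o^{2n}$, and $|r_N(a)-(t-np)|\le\rho^n$. By (T), the word $a_0\dots a_{N+n-1}$ has the required duration. ∎

We call these words *connectors*, and choose them piecewise constant in $t$.

**Lemma A.3.** *For each word $w$ we have $|z_w(t-p)-z_w(t)|\le C_we^{-c|t|}$. If $h$ is continuous and nonconstant on $X$, then $h(z_w(\cdot-p))-h(z_w(\cdot))\not\equiv0$ for some $w$.*

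*Proof.* Consider the letters at least $n$ places to one side of $w$. By (T), the orbit there is $O(\rho^n)$-close to a translate of the closed orbit. This gives the bound.

The orbits $z_w$ are together dense in $X$, because $\pi$ is continuous and every sequence is a limit of shifts of sequences $a^w$. If all the differences vanished, we would have $h\circ\varphi_p=h$ on $X$. Mixing would then force $h$ to be constant. ∎

### A.2 Proof of theorem 3.3

Suppose $h$ is nonconstant and band-limited with modulus $C\omega$. By lem. A.3, some $h(z_w(t-p))-h(z_w(t))$ is a nonzero band-limited function bounded by $C\omega(C_we^{-c|t|})$. Then (F1) and a change of variable give (2).

Conversely, assume (2), and choose $\Lambda>0$ with $|\varphi_tx-\varphi_tx'|\le e^{\Lambda|t|}|x-x'|$ on $X$. By (F1) there is a nonzero band-limited $K$ with

$$|K(t)|\le\omega(e^{-2\Lambda|t|})/(1+t^2).$$

Set $h(x)=(K*y_x)(0)$. This function is band-limited, and it is nonconstant by thm. 3.4, whose proof does not use the present theorem.

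For $d=|x-x'|<1$, split the convolution at $|t|=\log(1/d)/(2\Lambda)$. This gives $|h(x)-h(x')|\le C\sqrt d+C\omega(d)$. Monotonicity and (2) imply $\log\omega(e^{-t})=o(t)$, so $\sqrt d\le C\omega(d)$. ∎

### A.3 Proof of theorem 3.4

We construct a random point $x\in U$ for which $\Phi_m(x)$ has an absolutely continuous law. Its itinerary consists of independent blocks, each of which can be altered with almost no change in its duration. The blocks near the time interval $[2^i,2^{i+1}]$ will smooth the law on one range of scales.

Write $\mathbf K(t)=(K(j\tau-t))_{j=0}^{m-1}$, so that $\Phi_m(x)=\int\mathbf K\,y_x$.

**Step 1: two words of almost equal duration.** By lem. A.3, fix $w$ such that $D=Y_w(\cdot-p)-Y_w$ is nonzero. It decays exponentially. Define the $n$-padded words

$$\mathsf f_0=o^nwo^{n+1},\qquad \mathsf f_1=o^{n+1}wo^n.$$

Let $\ell_n=\ell(\mathsf f_0)=O(n)$, and let $d_n$ be the time at which $w$ starts in $\mathsf f_0$. In $\mathsf f_1$ it starts at time $d_n+p+O(\rho^n)$. Hence

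$$\ell(\mathsf f_1)=\ell_n+O(\rho^n),\qquad Y_{\mathsf f_1}=Y_{\mathsf f_0}+D(\cdot-d_n)+O(\rho^n).\tag{5}$$

By the proof of lem. A.3, $D(\cdot-d_n)=O(\rho^n)$ outside $[0,\ell_n]$.

Define

$$G(t)=\int\mathbf K'(t+t')D(t')\,dt',\qquad W=\det\big(G',G'',\dots,G^{(m)}\big).$$

The components of $G'$ are $(K''*D)(j\tau-t)$. The transform $\widehat D$ is analytic and nonzero, and $\widehat K$ is nonzero on an interval, so $K''*D\ne0$. Distinct translates of a nonzero integrable function are linearly independent. Thus $W$ is the Wronskian of linearly independent entire functions, and $W\not\equiv0$. It is bounded and band-limited, so (F1) gives

$$\int\frac{\log^-|W(t)|}{1+t^2}\,dt<\infty.\tag{6}$$

For small $\epsilon>0$ let $E_\epsilon=\{|W|\ge\epsilon\}$. For every interval $I$ of length at least $1$, every unit vector $\theta$, every $\gamma\in\mathbb R$ and every $0<\beta\le\epsilon$, we have

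$$\big|\{t\in I\cap E_\epsilon:|\theta\cdot G(t)-\gamma|\le\beta\}\big|\le C|I|\,\epsilon^{-2}\beta^{1/m}.\tag{7}$$

Indeed, on $E_\epsilon$ the bounded matrix defining $W$ has least singular value at least $c\epsilon$. Cut $I$ into $O(|I|/\epsilon)$ sufficiently short intervals. On each one that meets $E_\epsilon$, some $|\theta\cdot G^{(j)}|$ with $1\le j\le m$ stays above $c\epsilon$. Applying (F3) to each gives (7).

**Step 2: one block.** Set

$$M=2^m,\quad c_0=\frac1{2M^2},\quad\beta=\epsilon^{m(M+3)},\quad\kappa=\epsilon\beta^m,\quad\delta=\epsilon\kappa,\quad L=C_0n.$$

Then $\delta^{-2}=\epsilon^{-q}$ for an integer $q$ depending only on $m$. Choose $\sigma\in[0,\delta]$, $s\in[0,L]^m$ and $b\in\{0,1\}^m$ independently and uniformly. A *block* is the concatenation

$$\mathsf c_n(L+\sigma)\ \prod_{l=1}^m\Big[\mathsf c_n(L+s_l)\ \mathsf f_{b_l}\ \mathsf c_n(2L-s_l)\Big]\ \mathsf c_n(2L-\sigma).$$

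Assign the *nominal duration* $t$ to $\mathsf c_n(t)$, and $\ell_n$ to $\mathsf f_0$ and $\mathsf f_1$. The block has nominal duration $3L+m(3L+\ell_n)\asymp n$, whatever the parameters are. We call the middle product its *core*.

Fix a starting time for the block. When $\sigma=0$ and $b=0$, place the signals $Y$ of the words of the core on their nominal time intervals, and call the result $Z_{s,0}$. It is zero outside the core. In view of (5), put

$$Z_{s,b}=Z_{s,0}+\sum_{l=1}^mb_l\,D(\cdot-t_l-s_l).$$

Here $t_l$ is $L+d_n$ plus the nominal starting time of the $l$-th bracket. The intervals $t_l+[0,L]$ are disjoint and lie within the block.

The parameter $\sigma$ translates the core. We therefore define the *response* of the block by

$$B=R(\sigma)+N_{s,b}(\sigma),\qquad N_{s,b}(\sigma)=\int\mathbf K(t+\sigma)Z_{s,b}(t)\,dt,$$

where $R(\sigma)$ is the integral of $\mathbf K$ against the two outer connector signals on their nominal intervals. By (F2), the first two derivatives of $N_{s,b}$ are bounded uniformly in all parameters. The vector $V(s,b)=N_{s,b}'(0)$ satisfies

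$$V(s,b)=V(s,0)+\sum_lb_l\,G(t_l+s_l).\tag{8}$$

Call the block *usable* if at least half of each interval $t_l+[0,L]$ lies in $E_\epsilon$. This depends on its starting time, but not on $(\sigma,s,b)$.

**Lemma A.4.** *For all small $\epsilon$, uniformly in $n$ and the starting time, the response of a usable block has law $c_0\nu+(1-c_0)\nu'$, where $\nu,\nu'$ are probability measures and*

$$|\widehat\nu(\xi)|\le\epsilon^{1/3}\qquad\text{for all }|\xi|\ge\epsilon^{-q}.$$

*Proof.* The connectors make $V(s,0)$ and $R(\sigma)$ irregular functions, over which we have no control. We eliminate the first with a determinant and the second with Cauchy–Schwarz. All measures on parameter sets are normalised.

A *slab* is a set $\{v:|\theta\cdot v-\gamma|\le\kappa\}$ with $|\theta|=1$. Start from all pairs $(s,b)$. Whenever the remaining pairs that $V$ maps into some slab have measure at least $\epsilon$, remove them. This stops after at most $1/\epsilon$ steps and leaves a set $\Xi$. We claim that $|\Xi|\ge c_0$.

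Suppose not. Consider those $s$ for which every $t_l+s_l$ lies in $E_\epsilon$ and all $M$ pairs $(s,b)$ were removed. They have measure at least $1/M-Mc_0=1/(2M)$. By pigeonhole, there are a set $Q$ of such $s$, with $|Q|\ge\epsilon^M/(2M)$, and slabs $H_b$ such that

$$V(s,b)\in H_b\qquad\text{for all }s\in Q\text{ and all }b.$$

For each coordinate direction, the points of $Q$ whose line section has measure below $|Q|/(2m)$ have total measure at most $|Q|/(2m)$. So we can fix $s\in Q$ whose $m$ sections all have measure at least $|Q|/(2m)$.

We now choose $s^{(1)},\dots,s^{(m)}\in Q$ in turn. The point $s^{(l)}$ differs from $s$ only in coordinate $l$, and is chosen so that

$$z_l=G(t_l+s^{(l)}_l)-G(t_l+s_l)$$

has distance at least $\beta$ from the span of $z_1,\dots,z_{l-1}$. To see that this is possible, apply (7) with $\theta$ orthogonal to that span. The excluded values have measure at most $C\epsilon^{M+1}$, which is less than $|Q|/(2m)$. It follows that $|\det(z_1,\dots,z_m)|\ge\beta^m$.

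By (8), $V(s^{(l)},b)-V(s,b)=x_l+b_lz_l$, where $x_l$ does not depend on $b$. For fixed $b$, these $m$ vectors are bounded and have component at most $2\kappa$ normal to $H_b$. Their determinant is therefore $O(\kappa)$. By multilinearity,

$$\det(z_1,\dots,z_m)=\sum_b(-1)^{m-\sum b_l}\det(x_1+b_1z_1,\dots,x_m+b_mz_m)=O(\epsilon\beta^m).$$

For small $\epsilon$ this is a contradiction, and the claim follows.

Let $\nu$ be the law of $B$ conditioned on $(s,b)\in\Xi$. By the claim, the law of $B$ dominates $c_0\nu$. Let $\zeta,\zeta'$ be independent and uniform on $\Xi$, and write $\xi=\lambda\theta$ with $\lambda=|\xi|$. Cauchy–Schwarz in $\sigma$ gives

$$|\widehat\nu(\xi)|^2\le\mathbb E_{\zeta,\zeta'}\Big|\frac1\delta\int_0^\delta e^{i\lambda\psi(\sigma)}d\sigma\Big|,\qquad\psi=\theta\cdot(N_\zeta-N_{\zeta'}).$$

By the stopping rule, $|\psi'(0)|>\kappa$ except with probability at most $\epsilon/c_0$. When this inequality holds, $|\psi'|\ge\kappa/2$ on $[0,\delta]$, because $|\psi''|\le C$. Integration by parts then bounds the inner average by

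$$\frac C\delta\Big(\frac1{\lambda\kappa}+\frac\delta{\lambda\kappa^2}\Big)\le C\epsilon\qquad\text{for }\lambda\ge\delta^{-2}.$$

Thus $|\widehat\nu(\xi)|^2\le C\epsilon$, which suffices. ∎

**Step 3: the random orbit.** For $i\ge0$ put

$$\alpha_i=4^{-i}\int_{2^i}^{2^{i+1}}\log^-|W|,\qquad\gamma_i^2=\sum_{j\ge0}2^{-|i-j|}(\alpha_j+2^{-j}),\qquad k_i=2^i\gamma_i.$$

By (6), $\sum\gamma_i^2<\infty$. We also have $\alpha_i\le\gamma_i^2$, $k_i\ge2^{i/2}$ and $k_i\le k_{i+1}\le3k_i$. Let $\epsilon_i=e^{-k_i}$ and $\lambda_i=\epsilon_i^{-q}$, and let $n_i$ be the least integer with $\rho^{n_i}\le\lambda_i^{-4}$. Then $\lambda_{i+1}\le\lambda_i^3$ and $n_i\asymp k_i=o(2^i)$.

*Stage $i$* begins with as many blocks with parameters $(\epsilon_i,n_i)$ as fit in nominal time $2^{i-1}$. Their number is $J_i\asymp1/\gamma_i$. It ends with one fixed $n_{i+1}$-padded connector that brings its nominal duration to $2^i$. All blocks are chosen independently.

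Choose a point of $U$ on some orbit $z_{w'}$, and measure time from that point. For a large $i_0$, cut its itinerary within $O(1)$ of time $2^{i_0}$, and append stages $i_0,i_0+1,\dots$. By continuity of $\pi$, the resulting random point $x$ always lies in $U$.

Each word of stage $i$ has $o^{n_i}$ on both sides. By (T), the timing error accumulated during the stage is $O(\eta_i)$, where

$$\eta_i=J_i\rho^{n_i}\le C2^i\lambda_i^{-4}.$$

These errors are summable, so stage $i$ starts at time $2^i+O(1)$.

Now condition on all parameters outside stage $i$. Fix one reference choice of the parameters of stage $i$, and lay out nominal intervals from its starting time. For any other choice, (T) shows that the signal before the stage changes by $O(\eta_i)$. The signal after the stage changes by $O(\eta_i)$ together with a time shift of size $O(\eta_i)$. Within the stage, it is $O(\eta_i)$-close to the nominal signals of Step 2.

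Signals are uniformly Lipschitz and $\mathbf K$ is integrable. Therefore

$$\Phi_m(x)=v_0+\sum_{j=1}^{J_i}B_j+O(\eta_i),\tag{9}$$

where, under the conditioning, $v_0$ is deterministic and the block responses $B_j$ are independent.

By Markov's inequality,

$$\big|[2^i,2^{i+1}]\setminus E_{\epsilon_i}\big|\le4^i\alpha_i/k_i\le k_i.$$

The intervals $t_l+[0,L]$ of all the blocks are disjoint subsets of $[2^i,2^{i+1}]$, each of length $C_0n_i\asymp k_i$. Hence all but $O(1)$ of the blocks are usable.

**Step 4: summing over scales.** Take a Schwartz function $\phi$ on $\mathbb R^m$ with $\widehat\phi=1$ for $|\xi|\le1$ and $\widehat\phi=0$ for $|\xi|\ge2$. Let $\phi_i=\lambda_i^m\phi(\lambda_i\,\cdot)$ and $\chi_i=\phi_{i+1}-\phi_i$. Then $\|\chi_i\|_1\le C$ and $\|\nabla\chi_i\|_1\le C\lambda_i^3$, and $\widehat\chi_i$ is supported in $\lambda_i\le|\xi|\le2\lambda_i^3$.

Let $N=3(3mq+1)$, and expand the law of $v_0+\sum B_j$ using lem. A.4. The terms containing fewer than $N$ factors of type $\nu$ have total mass at most $Ce^{-cJ_i}\le C\gamma_i^2$, by the binomial tail bound.

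The other terms sum to a measure $\nu_*$ with $|\widehat\nu_*|\le\epsilon_i^{N/3}$ on the support of $\widehat\chi_i$. Thus

$$\|\nu_**\chi_i\|_\infty\le C\lambda_i^{3m}\epsilon_i^{N/3}=C\epsilon_i.$$

By (9), $\nu_*$ is supported in a fixed ball. Since $\int_{|v|>1}|\chi_i|\le C/\lambda_i$, we get $\|\nu_**\chi_i\|_1\le C\epsilon_i$. The error term in (9) changes the convolution with $\chi_i$ by at most $C\lambda_i^3\eta_i$ in $L^1$.

Averaging over the conditioning, the law $\mathcal L$ of $\Phi_m(x)$ satisfies

$$\|\mathcal L*\phi_{i+1}-\mathcal L*\phi_i\|_1\le C\big(\gamma_i^2+\epsilon_i+2^i/\lambda_i\big).$$

The right side is summable, so $\mathcal L*\phi_i$ converges in $L^1$. It also converges weakly to $\mathcal L$, which is therefore absolutely continuous. Since $\mathcal L(\Phi_m(U))=1$, the theorem follows. ∎

### A.4 Proof of corollary 3.5

If $\Phi_m$ were injective on $U$, then $\Phi_{m+1}(U)$ would meet each line parallel to the last axis at most once. By Fubini's theorem it would be null, contradicting thm. 3.4.

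For part 2, almost every forward orbit is dense in $X$, so its delay vectors are dense in $\Phi_m(X)$. Suppose $u_x$ were the output of an equation in $\mathbb R^N$ as stated. The closure of the delay vectors would then be a Lipschitz image of a compact subset of $\mathbb R^N$. Such a set is null for $m>N$, again contradicting thm. 3.4.

For $K_\Omega$, the kernel $K_\Omega(t+2)-2\cos\Omega\,K_\Omega(t+1)+K_\Omega(t)$ is nonzero, band-limited and $O(t^{-2})$. Its surrogate is $u_x(t+2)-2\cos\Omega\,u_x(t+1)+u_x(t)$, which would be an output of the same equation. The integrable case now applies. ∎

### A.5 Proof of theorem 3.6

Let $\lambda=|\xi|$ be large, and write $y=y_x$. We have $\xi\cdot\Phi_m=\int fy$, where

$$f(t)=\operatorname{Im}\big(e^{i\Omega t}A(t)\big),\qquad A(t)=\sum_{j=0}^{m-1}\frac{\xi_je^{-i\Omega j\tau}}{\pi(t-j\tau)}=\frac{P_\xi(t)}{\prod_j(t-j\tau)}.$$

The map $\xi\mapsto P_\xi$ is linear and injective, and $\deg P_\xi<m$.

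**A long stretch of nearly constant amplitude.** Let $T=\lambda^{1/(2m)}$ and $J=\lfloor T^{1/16}\rfloor$. Equivalence of norms on polynomials gives $\max_{[T,2T]}|P_\xi|\ge c\lambda$. Hence $\max_{[T,2T]}|A|\ge c\sqrt\lambda\ge1$. Also $|A(t)|\le C\lambda/t$ for $t\ge T$. So there is a last time $t_0$ with $|A(t_0)|=J^{-4}$, and $J^{16}\le t_0\le C\lambda J^4$.

On $[t_0,2t_0]$ we have $|A|\le J^{-4}$. Markov's inequality for polynomials then gives $|A'|\le CJ^{-4}/t_0$ there. Consequently, for some phase $\theta_0$,

$$f(t)=J^{-4}\sin(\Omega t+\theta_0)+O(J^{-11})\qquad\text{on }[t_0,t_0+J^9].$$

Fix a small $\kappa>0$. In this stretch place $J+1$ gaps of length $J^2$, alternating with $J$ intervals of length $\kappa J^8$. Let $G_0,\dots,G_J$ and $X_1,\dots,X_J$ be the integrals of $fy$ over the gaps and the intervals respectively. Then $|G_j|\le CJ^{-2}$.

**One interval.** Exponential decay of correlations gives $\mathbb EX_j^2=\kappa S(\Omega)/2+o(1)$, uniformly in $j$. Since $y$ is centred, lem. A.1 gives, for $t_1\le t_2\le t_3\le t_4$,

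$$\Big|\mathbb E\prod_{l=1}^4y(t_l)\Big|\le Ce^{-c\max(t_2-t_1,\ t_4-t_3)}.$$

Integrating, we obtain $\mathbb EX_j^4\le C\kappa^2$. Taylor's formula now yields

$$|\mathbb Ee^{iX_j}|\le1-\kappa S(\Omega)/4+C\kappa^{3/2}+o(1)\le\beta$$

for a constant $\beta\in(0,1)$, once $\kappa$ is small and $J$ is large.

**Decoupling.** Truncate $f$ to $|t|\le e^J$. By (3), this changes the characteristic function by at most $C\lambda e^{-J/2}$. The truncated function has $L^1$ norm at most $C\lambda J$. Let $X_-$ and $X_+$ be its contributions from before the first gap and after the last gap. Then

$$e^{i\int fy}=\sum_{I\subset\{0,\dots,J\}}e^{i(X_-+X_1+\dots+X_J+X_+)}\prod_{j\in I}(e^{iG_j}-1).$$

The term indexed by $I$ is a product of functionals separated by the gaps outside $I$. All its partial products are bounded by $1$ and are $C\lambda J$-Lipschitz. Applying lem. A.1 at each of these gaps factorises its expectation, with error at most $C\lambda J^2e^{-cJ^2}$.

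At least $J-2|I|$ of the intervals touch no gap in $I$, and each of these gives a factor of modulus at most $\beta$. Each gap in $I$ gives a factor at most $CJ^{-2}$. Summing over $I$,

$$|\mathbb Ee^{i\xi\cdot\Phi_m}|\le\beta^J\Big(1+\frac{C}{\beta^2J^2}\Big)^{J+1}+C2^J\lambda J^2e^{-cJ^2}+C\lambda e^{-J/2}\le Ce^{-cJ}.$$

Since $J\asymp\lambda^{1/(32m)}$, this is the stated bound. Fourier inversion gives the density. ∎

## B. Finite networks

Let $g$ be centred and $K=K_\Omega$. Let $\mathcal N_T$ be the least-squares fit in $L^2(\mathbb R)$ to the record $y_x\mathbf 1_{[0,T]}$, using the neurons $\operatorname{sinc}(t/\Delta-k)$ with $0\le k\Delta\le T$.

**Proposition B.1.** *We have $\mathbb E\int_0^T|\mathcal N_T-u_x|^2dt=O(\log T)$. Consequently the distribution of $(\mathcal N_T(t+j\tau))_{j=0}^{m-1}$, with $t$ uniform on $[0,T-m\tau]$, converges weakly, in probability, to the law of $\Phi_m$.*

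*Proof.* The neurons are orthogonal, so $\mathcal N_T(t)=\int f_ty_x$ with

$$f_t=\mathbf 1_{[0,T]}\sum_{0\le k\Delta\le T}\operatorname{sinc}(t/\Delta-k)\,K(k\Delta-\cdot).$$

Without the indicator and the restriction on $k$, this is the orthogonal expansion of $K(t-\cdot)$. Each of the two truncations has squared $L^2$ error at most $C/(1+\min(t,T-t))$. Applying (3) and integrating in $t$ gives the first claim. The second follows from the ergodic theorem, tested against bounded Lipschitz functions. ∎

## C. The Lorenz system

*Proof of prop. 3.2.* We use the following facts from Araújo et al. (2015, sec. 2) and Araújo & Melbourne (2016, secs. 2 and 4), which build on Tucker (2002). For item 3, see also Bálint & Melbourne (2018, sec. 6).

1. The flow with its physical measure is modelled by a suspension over an induced return map. The cross-section is foliated by strong stable leaves, with $C^{1+\alpha}$ holonomy. The return time $r$ is constant on leaves, is bounded below, and has an exponential moment.
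2. The quotient is a uniformly expanding interval map with countably many full branches. For its inverse branches $h$, the Hölder constants of $\log|h'|$ and the derivatives $(r\circ h)'$ are uniformly bounded. Its invariant density is Hölder and bounded below.
3. The flow contracts stable leaves exponentially. Two points on one unstable curve whose itineraries agree for $n$ returns have orbits that stay $O(\rho^n)$-close up to the first return.
4. On the quotient suspension, $|\operatorname{Cov}(v,v'\circ\varphi_t)|\le Ce^{-ct}\|v\|_{\alpha,2}\|v'\|_\infty$. Here $\|v\|_{\alpha,2}$ is the sum of the Hölder norms, in the base variable, of $v$ and its first two derivatives along the flow (Araújo & Melbourne, 2016, thm. 2.1).

Take the branches as letters, and let $\pi(a)$ be the point with itinerary $a$. To compare $a$ with $a'$, pass through the sequence with the past of $a$ and the future of $a'$. Items 2 and 3 then give (H1), after increasing $\rho<1$ if necessary. This estimate also extends $\pi$ continuously from almost every sequence to every sequence. Items 1 and 2 give (H2), and hence (4).

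For (H3), let $\|v\|\le1$. With error at most $C\rho^n$, replace $v$ by a function of $(a_0,\dots,a_n,s)$ that is Lipschitz in $s$. By (4), outside a set of measure $Ce^{-n}$ we have $r_{n+1}\le Cn$. The flow expands distances at most exponentially in time, so the remaining cylinders are intervals of length at least $e^{-Cn}$.

Over each such interval, cut the function off near the boundary of its flow box and mollify it. Set it to zero elsewhere. This gives $\tilde v$ with

$$\|v-\tilde v\|_1\le Ce^{-cn},\qquad\|\tilde v\|_{\alpha,2}\le Ce^{Cn}.$$

Applying item 4, with $n$ a small multiple of $t$, proves (H3). ∎
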